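# Sharp Limits on Causal Inference for Semi-Continuous Exposures with Separate Confounder Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-continuous exposure has a status (exposed or not) and, among the exposed, a dose. Recent two-stage methods adjust for one set of confounders for status and another for dose. We determine what this pair of exchangeability assumptions identifies about the effect of exposure at a reference dose, when individual dose–response curves are continuous but need not be parallel. Under positivity, moment and continuity conditions, the identified set is an interval with explicit endpoints. It is a single point exactly when, among the exposed, the status propensity score is a function of the dose and the dose confounders. In the first simulation design of Wang et al. (2025a), with half the population exposed, every estimator has worst-case mean absolute error above 0.41 at every sample size, although all working models are correct. If both assumptions follow by d-separation from an unknown causal diagram, and dose positivity holds given all covariates, the identified set has at most $2^k$ points, where $k$ is the number of covariates used only for status. We construct examples with exactly $2^k$ points. Under a faithfulness condition the unexposed group singles out one point, but no estimator is uniformly consistent.

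## 1 Introduction

### 1.1 Background

Observational studies usually identify a causal effect by assuming that the exposure is unconfounded given one set of covariates (Rosenbaum and Rubin, 1983). When the exposure is determined in several steps, the standard theory lets this set grow from each step to the next (Robins, 1986; Pearl and Robins, 1995). A semi-continuous exposure, such as alcohol use in pregnancy, has two steps: whether a person is exposed, and by how much. Different factors may drive the two, and two-part propensity scores model them separately (Akkaya Hocagil et al., 2021).

Wang et al. (2025a) give a causal framework for this setting. They take dose to be unconfounded among the exposed given covariates $Z_1$, and status to be unconfounded given covariates $Z_2$. Neither set need contain the other. Stage I of their method estimates the dose slope. Stage II subtracts the fitted dose effect and estimates the effect of exposure at a reference dose. Their Theorem 2 asserts that Stage II is consistent under these assumptions if Stage I is consistent and one of two working models is correct. Wang et al. (2025b) build on the same assumptions. The proof, however, uses an outcome equation in which everyone has the same dose slope. We ask how far the result can be extended beyond that case, by any estimator.

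Zivich et al. (2022) showed by example that replacing distinct covariate sets by their union can hide the fact that a parameter is identified, and called for work on non-overlapping sets. Rearrangement bounds are familiar when outcomes and covariates are recorded in different samples (Cross and Manski, 2002; Fan et al., 2014; D'Haultfœuille et al., 2025). Our interval has the form of the one in Fan et al. (2014). Here all variables are observed together, so sharpness requires a construction that preserves their whole joint law. For a single exposure, valid adjustment sets can be reduced using ancestral relations (Tian et al., 1998; VanderWeele and Shpitser, 2011) or independence tests (de Luna et al., 2011; Guo et al., 2022), and we use both ideas. We know of no earlier determination of the identified set for two separately valid adjustment sets.

In this article we study that set under three levels of knowledge.

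1. Under the exchangeability assumptions alone it is an interval (Theorem 1). With Gaussian covariates and correct linear and logistic models we bound its length from both sides. It remains nondegenerate when exchangeability holds for whole curves (Theorem 2).
2. If the assumptions come from an unknown causal diagram, it has at most $2^k$ points, and this number is attained (Theorems 3 and 4).
3. Under a faithfulness condition it is one point, which cannot be estimated uniformly (Theorem 5).

Finite lists of possible effects also arise from Markov equivalence (Maathuis et al., 2009), but in our problem a valid adjustment set for each step is already given. The gap between identification and uniform consistency is of the kind found by Robins et al. (2003).

Section 1.2 describes a motivating design, and Section 2 sets out notation and assumptions. Section 3 treats the assumptions alone and Section 4 treats diagrams. Section 5 returns to the design, and Section 6 discusses the implications. Proofs are in the appendices.

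### 1.2 A Design with Distinct Confounders

Data Generation Model 1 of Wang et al. (2025a) has six standard normal covariates with pairwise correlation 0.2. Two predict dose only, two predict status only, and two predict both. All six predict the outcome. Status is logistic, while dose and outcome are linear with standard normal errors. With $n=1000$ and half the population exposed, their augmented inverse probability weighted (AIPW) estimator of the reference-dose effect has an average standard error of 0.071. We will see that populations satisfying their assumptions, and generating exactly this distribution of data, can have effects that differ by more than 0.83.

## 2 Causal Analysis with Two Confounder Sets

### 2.1 Notation and Causal Estimands

The status is $A\in\{0,1\}$, the log dose $D\in\mathbb R$ is recorded when $A=1$, and the response is $Y$. The covariates are $X=(X_1,X_2,X_3)$, with $Z_1=(X_1,X_3)$ and $Z_2=(X_2,X_3)$. Thus the coordinates $X_{21},\dots,X_{2k}$ of $X_2$ are used only for status. The data are $n$ independent draws from the *observed law* $P$ of $(X,A,AD,Y)$.

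A *causal model* is a joint law for these variables and integrable potential outcomes $Y(0,0)$ and $Y(1,d)$, $d\in\mathbb R$, in which every curve $d\mapsto Y(1,d)$ is continuous. Continuity excludes trivial examples that alter a curve only at $d=D$. The target is the effect at a reference dose $c$,
$$\Delta_0(c)=E\{Y(1,c)-Y(0,0)\}.$$
It equals $\psi_{12}$ under the marginal structural model (MSM)
$$E\{Y(a,d)\}=\psi_0+\psi_{11}a(d-c)+\psi_{12}a.\tag{1}$$
The *identified set* over a class of causal models is the set of values taken by the target over the members of that class with observed law $P$.

### 2.2 Identification Assumptions

The following are the assumptions of Wang et al. (2025a), with dose range $\mathbb R$.

**Assumption 1 (Consistency).** $Y=Y(0,0)$ when $A=0$, and $Y=Y(1,D)$ when $A=1$.

**Assumption 2 (Exchangeability).** For each $d$, $Y(1,d)\perp D\mid(A=1,Z_1)$ and $\{Y(0,0),Y(1,d)\}\perp A\mid Z_2$.

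**Assumption 3 (Positivity).** The score $S_2=P(A=1\mid Z_2)$ lies in $(0,1)$, and the dose density $f(d\mid A=1,Z_1)$ is positive for all $d$.

*Joint exchangeability* means Assumption 2 with the whole curve $Y(1,\cdot)$ in place of $Y(1,d)$. This is the distinction between weak and strong unconfoundedness (Imbens, 2000).

Put $w=1/S_2$ and $\mu_0=E\{E(Y\mid A=0,Z_2)\}$. Exchangeability for status gives
$$E\{Y(0,0)\}=\mu_0,\qquad E\{Y(1,d)\}=E\{AwY(1,d)\}.\tag{2}$$
Exchangeability for dose gives the law of $Y(1,d)$ given $Z_1$ among the exposed. The difficulty is that (2) needs its joint law with $w$.

### 2.3 Model Settings

We call $P$ *linear–logistic* if $E(X)=0$ and
$$\begin{aligned}
&P(A=1\mid X)=\operatorname{expit}(L),\qquad D=S_1+\sigma_D\eta\ \text{ when }A=1,\\
&Y=\theta_0+\theta_{11}A(D-c)+\theta_{12}A+\beta_A'X+\sigma\varepsilon.
\end{aligned}\tag{3}$$
Here $L$ is affine in $Z_2$, $S_1$ is affine in $Z_1$, and $\sigma_D,\sigma>0$. The errors $\eta$ and $\varepsilon$ are standard normal and independent of each other and of $(X,A)$. These equations describe only the observed law.

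The simulations of Wang et al. have $\beta_0=\beta_1$, and their imputation models allow $\beta_0\ne\beta_1$. Under (3) both propensity score models and both imputation models are correct. When $S_1$ is not constant, their Stage I estimator converges to $\theta_{11}$, and their weighted and AIPW Stage II estimators converge to $\theta_{12}$.

## 3 Identification from the Assumptions Alone

### 3.1 Sharp Bounds

Throughout, $N$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function.

**Condition R.** $E(Aw^2)$ and $E\{E(|Y|\mid A=0,Z_2)\}$ are finite. Given $(A=1,D=d,Z_1=z)$, the response has the law of $q(N,d,z)$, where $q(x,d,z)$ is measurable, continuous in $(x,d)$ and strictly increasing in $x$. The function $d\mapsto E\{Aq(N,d,Z_1)^2\}$ is locally bounded.

Let $g(x,D,Z_1)$ be the quantile of level $\Phi(x)$ of $w$ given $(A=1,D,Z_1)$, and define
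$$m_\pm(d)=E\{A\,g(N,D,Z_1)\,q(\pm N,d,Z_1)\}.$$

**Theorem 1.** *Let $P$ satisfy Assumption 3 and Condition R. Consider the causal models with observed law $P$ that satisfy Assumptions 1 and 2.*

*(a) Every such model has $m_-(d)\le E\{Y(1,d)\}\le m_+(d)$ for all $d$.*

*(b) The functions $m_\pm$ are continuous. Every continuous $m$ with $m_-<m<m_+$ on $\mathbb R$ is the curve $d\mapsto E\{Y(1,d)\}$ of some such model.*

*(c) The identified set of $\Delta_0(c)$ is an interval with endpoints $m_\pm(c)-\mu_0$. It is a single point if and only if $S_2$ is almost surely a function of $(D,Z_1)$ among the exposed.*

The bounds coincide when $Z_2\subseteq Z_1$, which is the classical case. The reverse inclusion does not suffice.

### 3.2 Length of the Interval under Correct Models

For a linear–logistic law with Gaussian covariates, put $V=\beta_1'X+\sigma\varepsilon$ and
$$p_0=P(A=0),\qquad s^2=\operatorname{var}(L\mid Z_1),\qquad \tau^2=\operatorname{var}(V\mid Z_1).$$

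**Theorem 2.** *Let $P$ be linear–logistic with Gaussian covariates and $s>0$. Consider the causal models with observed law $P$ that satisfy Assumptions 1–3 and the MSM (1).*

*(a) They all have $\psi_{11}=\theta_{11}$. The identified set of $\psi_{12}$ is an interval containing $\theta_{12}$, whose length $\ell$ satisfies*
$$\frac{2p_0s\tau}{1+s^2/4}\le\ell\le2p_0s\tau.$$
*Over these models, $\inf_{\hat\psi}\sup E|\hat\psi-\psi_{12}|=\ell/2$ for every $n$.*

*(b) If joint exchangeability is also imposed, the identified set is an interval of length*
$$\ell^*\ge\frac{p_0s\tau}{1+s^2/4}.$$
*If $S_1$ is constant, then also $\ell^*\le p_0\tau(e^{s^2}-1)^{1/2}$.*

Hence Theorem 2 of Wang et al. (2025a) does not hold under its stated hypotheses alone, and no other estimator can satisfy its conclusion. Joint exchangeability does not repair this. When $S_1$ is constant and $s\to0$, it only halves the interval: $\ell^*/\ell\to1/2$.

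## 4 Identification from an Unknown Causal Diagram

### 4.1 A Finite List of Effects

Suppose now that the data come from a directed acyclic graph on $A$, $D$, $Y$, the coordinates of $X$, and finitely many unmeasured variables. Each node is a function of its parents and its own independent error. The only arrows leaving $A$, $D$ or $Y$ are $A\to D$, $A\to Y$ and $D\to Y$. Let $\mathcal G$ be the graph with these three arrows deleted.

We call the causal model *certified* if, in $\mathcal G$,
$$Y\perp_d D\mid(A,Z_1)\qquad\text{and}\qquad Y\perp_d A\mid Z_2,\tag{4}$$
where $\perp_d$ denotes d-separation. A certified model satisfies consistency and joint exchangeability. The analyst knows (4) but does not know the graph.

For $J\subseteq[k]=\{1,\dots,k\}$, write $X_{2J}=(X_{2j}:j\in J)$ and $W_J=(X_{2J},X_3)$. Define
$$\Delta_J=E\Big[E\big\{E(Y\mid A=1,D=c,Z_1,X_{2J})\,\big|\,A=1,W_J\big\}\Big]-\mu_0.\tag{5}$$
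The innermost mean is taken under the version of the conditional law that is weakly continuous in the dose. Sets $J$ for which (5) is undefined are omitted.

An index $j\in J$ is *removable from $J$* if, under $P$,
$$X_{2j}\perp A\mid W_{J\setminus j}\qquad\text{or}\qquad X_{2j}\perp Y\mid(A=0,W_{J\setminus j}).\tag{6}$$
A set is *reachable* if it is obtained from $[k]$ by zero or more successive removals of removable indices. Reachability depends only on $P$, and it uses no outcomes of exposed individuals.

**Theorem 3.** *Suppose Assumption 3 holds and $f(d\mid A=1,X)>0$ for all $d$. Every certified model has $\Delta_0(c)=\Delta_J$ for some reachable $J$. The identified set over certified models therefore has at most $2^k$ points. If no index is removable from $[k]$, then $\Delta_0(c)=\Delta_{[k]}$.*

The last statement gives a condition on the observed law under which adjusting for the union of the two sets is valid. It needs no faithfulness assumption, and the mass at zero exposure is what makes it checkable.

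### 4.2 An Example Attaining the Bound

Let $\alpha_j$ and $\beta_{aj}$ be the coefficients of $X_{2j}$ in $L$ and in $\beta_a'X$. Put
$$J_0=\{j:\alpha_j\beta_{0j}\ne0\},\qquad \delta_J=\sum_{j\notin J}\beta_{1j}\,E\{E(X_{2j}\mid A=1,W_J)\}.$$

**Theorem 4.** *Let $P$ be linear–logistic, with independent covariates uniform on $[-1,1]$. Suppose one coordinate $X_*$ of $X_1$ has coefficient zero in $S_1$, $\beta_0$ and $\beta_1$. Then the identified set of $\Delta_0(c)$ over certified models is exactly*
$$\{\theta_{12}+\delta_J:J_0\subseteq J\subseteq[k]\}.$$
*Each value is attained by a model satisfying (1) with $\psi_{11}=\theta_{11}$. If $\alpha_j\ne0$ and $\beta_{0j}=0$ for every $j$, the set has $2^k$ points for all $(\beta_{11},\dots,\beta_{1k})$ outside finitely many hyperplanes.*

For $k=1$, the core of the competing diagram is
$$Y\leftarrow U_1\to X_*\leftarrow U_2\to X_{21},\qquad X_*\to D\leftarrow U_3\to X_{21},\qquad A\leftarrow U_4\to X_{21}.$$
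Each adjustment set is valid for its own step, but conditioning on both $X_*$ and $X_{21}$ opens a path from $D$ to $Y$. We add the unmeasured variables modulo one, in the spirit of the parity constructions of Shpitser and Pearl (2006). This makes $X_{21}$ look like an ordinary linear predictor of the outcome among the exposed, although it has no effect on it.

### 4.3 Faithfulness and Statistical Inference

Call a certified model *status-faithful* if every independence of either form in (6) that holds under $P$ corresponds to a d-separation in $\mathcal G$. For the second form, this means $X_{2j}\perp_d Y\mid(A,W_{J\setminus j})$.

**Theorem 5.** *(a) Under the positivity conditions of Theorem 3, remove removable indices from $[k]$, in any order, until none remains. If $J$ is the resulting set, every status-faithful model has $\Delta_0(c)=\Delta_J$.*

*(b) Let $P$ be as in Theorem 4, with $\beta_0=0$ and every $\alpha_j\ne0$. Let $\mathcal M$ be the class of status-faithful models that satisfy (1) and have a linear–logistic observed law in any given total variation neighbourhood of $P$. For every $n$,*
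$$\inf_{\hat\psi}\sup_{\mathcal M}E|\hat\psi-\psi_{12}|\ge\tfrac12\big(\max_J\delta_J-\min_J\delta_J\big).$$
*A confidence set with coverage at least $1-\gamma$ over $\mathcal M$ contains each value $\theta_{12}+\delta_J$ with $P$-probability at least $1-\gamma$.*

## 5 Application to the Simulation Design

In the design of Section 1.2, $\operatorname{var}(X_2\mid Z_1)=0.8I+0.1\,\mathbf 1\mathbf 1'$. The coefficients of $X_2$ are $(\log1.2,\log2)$ for status and $(0.8,0.4)$ for the outcome. Hence $s^2\approx0.4876$ and $\tau^2=1.784$. Table 1 evaluates the bounds of Theorem 2.

**Table 1.** Length of the identified set of $\psi_{12}$, with bounds rounded outward. The last column is 3.92 times the average AIPW standard error reported by Wang et al. (2025a) for minimal propensity scores and $n=1000$.

| $P(A=1)$ | Assumptions 1–3 | Joint exchangeability | 95% Wald interval |
|---|---|---|---|
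| 0.25 | 1.24 to 1.40 | at least 0.62 | 0.36 |
| 0.50 | 0.83 to 0.94 | at least 0.41 | 0.28 |
| 0.75 | 0.41 to 0.47 | at least 0.20 | 0.33 |

Knowing that the assumptions come from a diagram changes the conclusion. Both coordinates of $X_2$ enter the status model, and their coefficients in $E(Y\mid A=0,Z_2)$ are 0.975 and 0.575. Neither is removable. By Theorem 3, every certified model for this design has $\Delta_0(c)=\theta_{12}$, whatever its unmeasured variables.

## 6 Discussion

Two separately valid adjustment sets identify less than a nested pair does. There are three ways to close the gap.

- One can assume a common individual slope. Then $Y-\psi_{11}(D-c)=Y(1,c)$ among the exposed, and (2) justifies the offset used in Stage II.
- One can justify dose exchangeability given a set that contains $Z_2$. The Detroit cohort analysis of Wang et al. (2025a) uses the same covariates in both scores, so it is unaffected by our examples.
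- One can derive the assumptions from a diagram and verify that no status covariate is removable.

Theorem 2(b) bounds the length of the interval under joint exchangeability but does not give its endpoints. Theorem 4 is exact for one family of laws, and it relies on a null covariate and finely tuned unmeasured variables. Which reachable sets can be realized for an arbitrary observed law remains open.

## Appendix A: Proof of the Sharp Bounds

### A.1 Preliminary Results

**Lemma 1.** *Let $W$ be a subvector of $X$. Suppose Assumption 1 holds and, for every $d$, $f(d\mid A=1,W)>0$ and $Y(1,d)\perp D\mid(A=1,W)$. Then the law of $Y(1,d)$ given $(A=1,W)$ is the almost surely unique version of the law of $Y$ given $(A=1,D=d,W)$ that is weakly continuous in $d$.*

*Proof.* Take regular conditional laws of the curve given $(A=1,W)$ and given $(A=1,D,W)$. Their one-dimensional marginals are weakly continuous in $d$. Almost surely they agree at all rational $d$, and hence at all $d$. This includes $d=D$, where $Y(1,D)=Y$. By positivity, any two versions agree for Lebesgue-almost every $d$, so two continuous versions agree for every $d$. ∎

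**Lemma 2.** *Suppose exposed individuals are assigned continuous curves with $Y(1,D)=Y$, possibly using extra randomness. If $0<S_2<1$, the remaining potential outcomes can be defined so that Assumption 1 holds and $\{Y(0,0),Y(1,\cdot)\}\perp A\mid Z_2$.*

*Proof.* For the exposed, draw $Y(0,0)$ from the law of $Y$ given $(A=0,Z_2)$. For the unexposed, set $Y(0,0)=Y$ and draw the curve from its law given $(A=1,Z_2)$. Make each draw independent of everything else given $Z_2$. In both groups, the conditional law of the pair given $Z_2$ is the product of these same two laws. ∎

An almost surely convergent sequence that is bounded in $L^2$ converges weakly in $L^2$. So, when $E(Aw^2)<\infty$,
$$AH_i\to AH\text{ a.s. and }\sup_iE(AH_i^2)<\infty\quad\Longrightarrow\quad E(AwH_i)\to E(AwH).\tag{A.1}$$

### A.2 Proof of Theorem 1

**Part (a).** By Assumption 2 and Lemma 1, $Y(1,d)$ given $(A=1,D,Z_1)$ has the law of $q(N,d,Z_1)$. For two square-integrable variables with fixed marginals, the expected product is largest under the comonotone coupling and smallest under the countermonotone coupling (Cambanis et al., 1976). Apply this to $w$ and $Y(1,d)$ given $(A=1,D,Z_1)$, and use (2).

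**Part (b).** We work among the exposed. Define $\xi$ by $Y=q(\xi,D,Z_1)$. By the randomized probability integral transform, write $w=g(R,D,Z_1)$. Each of $\xi$ and $R$ is standard normal given $(D,Z_1)$, although they may be dependent.

For $h>0$ and $r\in[-1,1]$, let $u=|d-D|/h$, $a=(1-u)_+$ and $b=\min\{1,(u-1)_+\}$. For $h=0$ let $a=0$ and $b=1$. Put
$$\xi_{h,r}(d)=a\xi+rbR+(1-a^2-r^2b^2)^{1/2}N.$$
Because $ab=0$, this variable is standard normal given $(D,Z_1)$. For $h>0$ it equals $\xi$ at $d=D$. Define
$$F(d,h,r)=E\{Aw\,q(\xi_{h,r}(d),d,Z_1)\}.$$
Since $D$ has no atoms, (A.1) shows that $F$ is continuous on $\mathbb R\times[0,\infty)\times[-1,1]$. Also $F(d,0,\pm1)=m_\pm(d)$, so $m_\pm$ are continuous.

Let $m$ be as in the theorem. The set
$$\{(d,h):0\le h<1,\ F(d,h,-1)<m(d)<F(d,h,1)\}$$
is open in the half-plane $h\ge0$ and contains $\mathbb R\times\{0\}$. Let $h(d)$ be half the distance from $(d,0)$ to its complement in the half-plane. Then $h(d)$ is positive and continuous, and $(d,h(d))$ lies in the set.

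We claim that $F(d,h(d),r)$ is strictly increasing in $r$. Condition on $(D,Z_1)$. If $b=0$, or if $g(\cdot,D,Z_1)$ is constant, the conditional expectation does not depend on $r$. Otherwise $(R,\xi_{h,r}(d))$ is standard bivariate normal with correlation $rb$. Normal orthant probabilities increase strictly with the correlation, so by Hoeffding's covariance formula the conditional expectation increases strictly with $r$. This second case has positive probability, because $F(d,h(d),-1)<F(d,h(d),1)$. The claim follows.

There is therefore a unique $r(d)$ with $F(d,h(d),r(d))=m(d)$. It is continuous, since if $d_i\to d$, every limit point of $r(d_i)$ solves the equation at $d$. Set
$$Y(1,d)=q(\xi_{h(d),r(d)}(d),d,Z_1).$$
These curves are continuous and satisfy $Y(1,D)=Y$. For fixed $d$, the law of $Y(1,d)$ given $(D,Z_1)$ does not involve $D$. Lemma 2 completes the model, Condition R gives integrability, and (2) gives $E\{Y(1,d)\}=m(d)$.

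**Part (c).** A model always exists: take $Y(1,d)=q(\xi,d,Z_1)$ and apply Lemma 2. Suppressing the other arguments of $g$ and $q$,
$$m_+(d)-m_-(d)=\tfrac12E\big[A\{g(N)-g(-N)\}\{q(N)-q(-N)\}\big].\tag{A.2}$$
This is zero if $w$ is a function of $(D,Z_1)$ among the exposed. Otherwise it is positive for every $d$, and (b) applies to $tm_++(1-t)m_-$ for all $t\in(0,1)$. ∎

## Appendix B: Proof of Theorem 2

Write $\lambda=(1+s^2/4)^{-1/2}$, $\kappa=\operatorname{cov}(L,V\mid Z_1)$ and $y(d)=\theta_0+\theta_{12}+\theta_{11}(d-c)$. Since $\sigma>0$, we have $|\kappa|<s\tau$. Under (3), $\mu_0=\theta_0$. Among the exposed, $Y=y(D)+V$, and $\eta$ is independent of $(X,V)$. Also $w=1+e^{-L}$ and $E(Ae^{-L})=p_0$.

We use the contraction theorem of Caffarelli (2000), in the form given by Chewi and Pooladian (2023). If $e^{-u_1}$ and $e^{-u_2}$ are smooth densities on $\mathbb R$ with $u_1''\le c_1$ and $u_2''\ge c_2>0$, then the increasing map carrying the first to the second is $(c_1/c_2)^{1/2}$-Lipschitz.

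### B.1 The Interval under Assumption 2

Given $(A=1,Z_1)$, the density of $L$ is proportional to a normal density of variance $s^2$ times $\operatorname{expit}$. Since $-1/4\le(\log\operatorname{expit})''\le0$, its negative logarithm has second derivative in $[s^{-2},(\lambda s)^{-2}]$.

Similarly, the density of $V$ is proportional to a normal density of variance $\tau^2$ times
$$H(v)=E\{\operatorname{expit}(L)\mid V=v,Z_1\}.$$
The function $H$ is log-concave, because integrating out a variable preserves log-concavity (Prékopa, 1973). Moreover $(\log H)''$ is a weighted mean of $(\kappa/\tau^2)^2(\log\operatorname{expit})''$ plus a variance, so it is at least $-s^2/(4\tau^2)$. The negative log density of $V$ thus has second derivative in $[\tau^{-2},(\lambda\tau)^{-2}]$.

Let $q_L$ and $q_V$ be the increasing maps carrying $N$ to the conditional laws of $-L$ and $V$. The contraction theorem, applied in both directions, gives
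$$\lambda s\le q_L'\le s,\qquad\lambda\tau\le q_V'\le\tau.\tag{B.1}$$

Condition R holds with $q=y(d)+q_V$, and $g=1+e^{q_L}$. So $m_\pm$ are parallel lines of slope $\theta_{11}$, and any line between them has that slope. By Theorem 1, the values of $\psi_{12}$ form an interval whose length $\ell$ is (A.2). The curves $y(d)+V$ give the value $\theta_{12}$.

By (A.2) and (B.1),
$$2\lambda\tau\,E\{ANg(N)\}\le\ell\le2\tau\,E\{ANg(N)\}.$$
Gaussian integration by parts gives
$$E\{ANg(N)\}=E\{Ae^{q_L(N)}q_L'(N)\}\in[\lambda sp_0,\ sp_0].$$
This proves the bounds on $\ell$. All the models generate the same data, so the triangle inequality bounds the minimax risk below by $\ell/2$. The midpoint of the interval attains this bound.

### B.2 The Lower Bound under Joint Exchangeability

Take two models with observed law $P$ and choose one by an independent coin. Conditional laws given any of $(X,A,D)$ then mix with fixed weights. Joint exchangeability and (1) are preserved, so the identified set is an interval.

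Let $G=V/\tau\mp L/s$. Given $(G,Z_1)$, the pair $(V,L)$ is Gaussian, with positive variances and covariance $\kappa_\pm=(\kappa\pm s\tau)/2$. Among the exposed, write $V=\tilde q(\xi,G,Z_1)$, where $\tilde q$ is continuous and increasing in its first argument and $\xi$ is standard normal given $(G,Z_1)$.

Let $\phi(d)=2\pi\Phi\{(d-S_1)/\sigma_D\}$. Then $\phi(D)$ is uniform on $(0,2\pi)$ and independent of $(X,V)$. Using fresh independent standard normals, define
$$\zeta(t)=M^{-1/2}\sum_{j=1}^M(N_j\cos jt+N_j'\sin jt).$$
This process is periodic, stationary and Gaussian, with correlation function $\rho_M(t)=M^{-1}\sum_{j=1}^M\cos jt$. Put
$$\zeta^*(t)=\rho_M(t)\xi+\{\zeta(t)-\rho_M(t)\zeta(0)\}.$$
Given $(D,G,Z_1)$, the process $\zeta^*$ has the law of $\zeta$, and $\zeta^*(0)=\xi$. Set
$$Y(1,d)=y(d)+\tilde q\big[\zeta^*\{\phi(d)-\phi(D)\},G,Z_1\big].$$
These curves are continuous and satisfy $Y(1,D)=Y$. By stationarity, the law of the curve given $(D,G,Z_1)$ does not involve $D$. Since also $G\perp D\mid(A=1,Z_1)$, Lemma 2 yields a jointly exchangeable model.

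For every $d$, the angle $\phi(d)-\phi(D)$ is uniform modulo $2\pi$ and independent of $(X,V,\zeta)$. So (1) holds, with
$$\psi_{12}-\theta_{12}=\frac1{2\pi}\int_0^{2\pi}\Psi\{\rho_M(t)\}\,dt,\qquad \Psi(r)=E\big\{Aw\,\tilde q(r\xi+\sqrt{1-r^2}\,N,G,Z_1)\big\}.$$
By (A.1), $\Psi$ is continuous on $[-1,1]$. Since $\rho_M(t)\to0$ on $(0,2\pi)$, these values tend to $\Psi(0)$ as $M\to\infty$.

Let $\tilde E$ denote expectation given $(G,Z_1)$ in the whole population. Using $E(Aw\mid X,\varepsilon)=1$, then $E(V)=0$ and Gaussian integration by parts,
$$\Psi(0)=E\{E(V\mid A=1,G,Z_1)\}=E\bigg\{\frac{\tilde E(VS_2)}{\tilde ES_2}\bigg\}=\kappa_\pm\,E\bigg[\frac{\tilde E\{S_2(1-S_2)\}}{\tilde ES_2}\bigg].$$
By the Gaussian Poincaré inequality,
$$\operatorname{var}(S_2\mid G,Z_1)\le s^2\tilde E\{S_2^2(1-S_2)^2\}\le(s^2/4)\,\tilde E\{S_2(1-S_2)\}.$$
Adding $\tilde E\{S_2(1-S_2)\}$ to both sides gives $\tilde ES_2(1-\tilde ES_2)\le\lambda^{-2}\tilde E\{S_2(1-S_2)\}$. The factor multiplying $\kappa_\pm$ is therefore at least $\lambda^2p_0$. Since $\kappa_-<0<\kappa_+$ and $\kappa_+-\kappa_-=s\tau$, we obtain $\ell^*\ge\lambda^2p_0s\tau$.

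(Choosing $G$ amounts to optimizing an expected product of two conditional means, which is the disclosure problem of Rayo and Segal, 2010.)

### B.3 The Upper Bound when $S_1$ Is Constant

Take any jointly exchangeable model satisfying (1), and put $V(d)=Y(1,d)-y(d)$. By (2) and part (a), $E\{AwV(d)\}=\psi_{12}-\theta_{12}$ for every $d$. The dose density $f$ does not depend on $Z_1$, so among the exposed
$$\bar V:=\int V(d)f(d)\,dd=E\{V\mid A=1,Z_1,Y(1,\cdot)\}.$$
By Lemma 1, each $V(d)$ has the law of $V$ among the exposed. Fubini's theorem therefore applies and gives $\psi_{12}-\theta_{12}=E(Aw\bar V)$.

Now take moments given $(A=1,Z_1)$. We have $E\bar V=EV$ and $\operatorname{cov}(\bar V,V)=\operatorname{var}(\bar V)$, so $\operatorname{var}(\bar V-V/2)=\operatorname{var}(V)/4$. Hence
$$\big|\operatorname{cov}(w,\bar V)-\tfrac12\operatorname{cov}(w,V)\big|\le\tfrac12\operatorname{sd}(w)\operatorname{sd}(V).$$
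Only $\operatorname{cov}(w,\bar V)$ depends on the causal model, so $\ell^*\le E\{A\operatorname{sd}(w)\operatorname{sd}(V)\}$.

By (B.1), $\operatorname{sd}(V)\le\tau$. The second derivative of $t\mapsto\log Ee^{-tL}$ is the variance of $L$ under an exponential tilt. Tilting leaves the second derivative of the log density unchanged, so this variance is at most $s^2$ by the contraction theorem. Thus $Ee^{-2L}\le e^{s^2}(Ee^{-L})^2$, and $\operatorname{sd}(w)\le(e^{s^2}-1)^{1/2}Ee^{-L}$. Averaging over $Z_1$ and using $E(Ae^{-L})=p_0$ completes the proof. ∎

## Appendix C: Results on Causal Diagrams

In $\mathcal G$, read the node $D$ as the dose taken if exposed, and the node $Y$ as $\{Y(0,0),Y(1,\cdot)\}$. Each node is then a function of its parents in $\mathcal G$ and its own error, so d-separation implies conditional independence.

Write $\operatorname{An}(\cdot)$ for a set of nodes together with its ancestors. A set $C$ d-separates $u$ and $v$ exactly when it separates them in the moral graph of $\operatorname{An}(u,v,C)$ (Lauritzen et al., 1990). The next two facts follow directly; compare Tian et al. (1998). Suppose $C$ d-separates $u$ and $v$.

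- **(G1)** So does any $C'$ with $C\subseteq C'\subseteq\operatorname{An}(u,v,C)\setminus\{u,v\}$, because the moral graph is unchanged.
- **(G2)** So does $C\cap H$, for any ancestral set $H$ containing $u$ and $v$. Indeed, a moral path within $H$ that avoids $C\cap H$ also avoids $C$.

We also use the following properties (Pearl, 1988, Theorem 11). The relation $\perp_d$ satisfies decomposition, weak union, contraction and intersection. It is also weakly transitive: if both $C$ and $C\cup\{x\}$ d-separate $u$ and $v$, then $x\perp_d u\mid C$ or $x\perp_d v\mid C$.

### C.1 Proof of Theorem 3

Let $J=\{j:X_{2j}\in\operatorname{An}(A,Y,X_3)\}$. By (G2), $Y\perp_d A\mid W_J$. By (G1), $Y\perp_d D\mid(A,Z_1,X_{2J})$. The first relation and iterated expectation give
$$E\{Y(1,c)\}=E\Big[E\big\{E(Y(1,c)\mid A=1,Z_1,X_{2J})\,\big|\,A=1,W_J\big\}\Big].$$
By the second relation and Lemma 1, the innermost mean is the one in (5). With (2), this gives $\Delta_0(c)=\Delta_J$.

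It remains to show that $J$ is reachable. List the other indices as $j_1,\dots,j_m$, with ancestors first, and put $J_i=J\cup\{j_1,\dots,j_i\}$ for $0\le i\le m$. Then $Z_2\cap\operatorname{An}(A,Y,W_{J_i})=W_{J_i}$, so by (G2) every $W_{J_i}$ d-separates $A$ and $Y$.

By weak transitivity, $X_{2j_i}$ is d-separated from $A$ or from $Y$ by $W_{J_{i-1}}$. In the latter case, contraction and weak union give $X_{2j_i}\perp_d Y\mid(A,W_{J_{i-1}})$. In both cases $j_i$ is removable from $J_i$. Removing $j_m,\dots,j_1$ in turn leads from $[k]$ to $J$. ∎

### C.2 Proof of Theorem 4

**No other values occur.** Under (3),
$$\Delta_J=\theta_{12}+E\{E(\beta_1'X\mid A=1,W_J)\}=\theta_{12}+\delta_J.$$
Suppose $J\supseteq J_0$ and $j\in J_0$. Then $P(A=1\mid W_J)$ is strictly monotone in $X_{2j}$. Every covariate outside $W_J$ either has coefficient zero in $\beta_0$ or is independent of $(A,W_J)$. So $E(Y\mid A=0,W_J)$ is linear in $X_{2j}$, with slope $\beta_{0j}\ne0$. Thus $j$ is not removable from $J$. By induction every reachable set contains $J_0$, and Theorem 3 gives one inclusion.

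**Construction.** Fix $J\supseteq J_0$. Adding an index with $\alpha_j=0$ to $J$ does not change $\delta_J$, so we may assume $J$ contains all such indices. Then $\beta_{0j}=0$ for every $j$ in $B=[k]\setminus J$.

Let $X_1^-$ be $X_1$ without $X_*$. Let $C=(X_1^-,W_J)$, with outcome coefficients $\beta_{aC}$. Put $\Gamma=\sum_{j\in B}\beta_{1j}X_{2j}$, and let $Q(u,W_J)$ be its quantile of level $|2u-1|$ given $(A=1,W_J)$ under $P$. The conditional support of $\Gamma$ is a compact interval, so $Q$ is continuous in $u$ on the circle $[0,1)$. It carries the uniform law to the conditional law of $\Gamma$.

Let the coordinates of $C$ be independent root nodes with their law under $P$. Let $U_1,\dots,U_5$ be unmeasured roots, uniform on $[0,1)$. Write $\oplus$ and $\ominus$ for addition and subtraction modulo one. Define
$$\begin{aligned}
X_*&=2(U_1\oplus U_2)-1,\\
A&=I\{U_4\le P(A=1\mid W_J)\},\\
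D&=S_1+\sigma_D\Phi^{-1}\{\tfrac12(X_*+1)\oplus U_3\},\\
Y(0,0)&=\theta_0+\beta_{0C}'C+\sigma\varepsilon,\\
Y(1,d)&=\theta_0+\theta_{12}+\theta_{11}(d-c)+\beta_{1C}'C+Q\big[\Phi\{(d-S_1)/\sigma_D\}\ominus U_1,\,W_J\big]+\sigma\varepsilon.
\end{aligned}$$
Finally, use $U_5$ to draw $X_{2B}$. If $U_4\le P(A=1\mid W_J)$, draw it from its law under $P$ given $A=1$, $W_J$ and $\Gamma=Q(U_2\oplus U_3,W_J)$. Otherwise draw it from its law given $A=0$ and $W_J$. Each coordinate of $X_{2B}$ has parents $W_J,U_2,U_3,U_4,U_5$ and no children.

**The observed law is $P$.** The map
$$(U_1,U_2,U_3)\mapsto(U_1\oplus U_2,\ U_1\oplus U_2\oplus U_3,\ U_2\oplus U_3)$$
has an integer matrix of determinant $-1$, so it preserves the uniform law on the torus. Hence $X_*$, the dose residual and $U_2\oplus U_3$ are independent of each other and of $(C,U_4,U_5,\varepsilon)$. It follows that $(X,A,AD)$ has its law under $P$ and is independent of $\varepsilon$. At $d=D$ the first argument of $Q$ is $U_2\oplus U_3$, so for the exposed that term equals $\Gamma$. Thus $Y$ satisfies (3).

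**The model is certified.** The set $\operatorname{An}(Y,D,A,Z_1)$ excludes $X_{2B}$. In its moral graph, all neighbours of $\{D,U_3\}$ lie in $Z_1$. This gives the first relation in (4).

The set $\operatorname{An}(Y,A,Z_2)$ excludes $D$ and $X_*$. In its moral graph, all neighbours of $\{Y,U_1\}\cup X_1^-$ lie in $W_J$. Therefore
$$Y\perp_d(A,X_{2B})\mid W_J,\tag{C.1}$$
and weak union gives the second relation in (4).

**The effect.** The curves are continuous. For fixed $d$, the first argument of $Q$ is uniform and independent of $C$. So
$$E\{Y(1,d)\}=\theta_0+\theta_{12}+\theta_{11}(d-c)+\delta_J,\qquad E\{Y(0,0)\}=\theta_0.$$

**Counting the values.** For $j\notin J$,
$$E(X_{2j}\mid A=1,W_J)=\operatorname{cov}(X_{2j},S_2\mid W_J)/P(A=1\mid W_J),$$
which has the sign of $\alpha_j$. If every $\alpha_j\ne0$, then $\delta_J$ is a linear form in $(\beta_{11},\dots,\beta_{1k})$ whose nonzero coefficients are exactly those with $j\notin J$. These $2^k$ forms are distinct, so any two agree only on a hyperplane. ∎

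### C.3 Proof of Theorem 5

**Part (a).** Suppose $Y\perp_d A\mid W_J$ and $j$ is removable from $J$. By status-faithfulness, either $X_{2j}\perp_d A\mid W_{J\setminus j}$ or $X_{2j}\perp_d Y\mid(A,W_{J\setminus j})$. Contraction in the first case, and intersection in the second, give $Y\perp_d A\mid W_{J\setminus j}$.

For the final set $J$, the model is therefore still certified when $X_{2J}$ replaces $X_2$ and the removed covariates are treated as unmeasured. No index is removable from $J$, so Theorem 3 shows that $E\{Y(1,c)\}$ is the first term of (5). With (2), $\Delta_0(c)=\Delta_J$.

**Part (b).** Fix $J\subseteq[k]$ and $t>0$. Let $P_{J,t}$ be $P$ with $\beta_0'X$ replaced by $tL_J$, where $L_J=\sum_{i\in J}\alpha_iX_{2i}$. Section C.2 gives a certified model with this observed law, satisfying (1), with $\psi_{12}=\theta_{12}+\delta_J$. We check that it is status-faithful.

Let $j\in K\subseteq[k]$. The first independence in (6), for the set $K$, fails because $\alpha_j\ne0$. For the second, Gaussian convolution is injective, so the law of $Y$ given $(A=0,W_K)$ determines that of $L_J$. There are three cases.

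- If $J\subseteq K\setminus\{j\}$, the required d-separation follows from (C.1).
- If $j\in J$, the endpoints of the conditional support of $L_J$ move with $X_{2j}$, so the independence fails.
- Otherwise $j\notin J$ and $J\setminus K\ne\emptyset$. The conditional density of $L_{J\setminus K}$ at $v$ is proportional to its marginal density times $h(v+\alpha_jX_{2j}+e)$. Here $e$ depends only on $W_{K\setminus j}$, and $h(u)=1-E\{\operatorname{expit}(u+L_{[k]\setminus(J\cup K)})\}$. Independence of $X_{2j}$ would make $\log h$ affine on an interval, and hence on $\mathbb R$ by analyticity. This is impossible, because $h$ is bounded and not constant.

So the model is status-faithful. As $t\to0$, $P_{J,t}\to P$ in total variation. The model thus lies in $\mathcal M$ for small $t$, and the law of the sample converges to $P^n$.

Let $\delta^*=\max_J\delta_J-\min_J\delta_J$. At the two extreme values of $\psi_{12}$, the bounded losses $\min(|\hat\psi-\psi_{12}|,\delta^*)$ sum to at least $\delta^*$. Letting $t\to0$ gives the risk bound. Taking the same limit in the coverage inequality for each $J$ gives the statement about confidence sets. ∎
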